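\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,natbib,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\Alg}{\textsc{Mixed-Sieve-Streaming}\xspace}
\newcommand{\Sieve}{\textsc{Sieve-Streaming}\xspace}
\newcommand{\SievePP}{\textsc{Sieve-Streaming}\texttt{++}\xspace}
\newcommand{\Compress}{\textsc{Compress}\xspace}
\newcommand{\Opt}{\mathtt{OPT}}
\newcommand{\LB}{\mathtt{LB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\lev}{lev}

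\title{Submodular Streaming with Fewer Sieves:\\ Tight Approximation and Nearly Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating the objective is often the main cost of a streaming algorithm. We study this cost for monotone submodular maximization in one pass under a cardinality constraint $k$. The \SievePP algorithm reaches the ratio $1/2-\epsilon$ with $O(\log(k)/\epsilon)$ queries per element. We first give a deterministic algorithm, \Alg, that needs only $O(2^{\log^*(1/\epsilon)}/\sqrt{\epsilon})$ queries per element in the worst case. It queries only feasible sets, has a smaller memory bound than \SievePP, and attains the stronger ratio $k/(2k-1)-\epsilon$.

We then prove that the exponent $1/2$ is optimal. For small $\epsilon\ge(\ln k)/k$, every one-pass algorithm with ratio $1/2-\epsilon$ makes $\Omega(1/\sqrt\epsilon)$ queries per element on average. This holds for randomized algorithms that may query infeasible sets and store $n/k^4$ of the $n$ elements. The query complexity of the problem is thus determined up to the factor $2^{\log^*(1/\epsilon)}$.
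\end{abstract}

\section{Introduction}
Summarizing a corpus, placing sensors and choosing training examples all call for a small set of items whose value has diminishing returns. Let $f:2^V\to\mathbb{R}_{\ge0}$ be a function on a ground set of $n$ elements. Write $S+x=S\cup\{x\}$, $S-x=S\setminus\{x\}$ and $f(X\mid S)=f(X\cup S)-f(S)$. We call $f$ \textbf{monotone} if these marginal gains are non-negative, and \textbf{submodular} if $f(\{x\}\mid A)\ge f(\{x\}\mid B)$ whenever $A\subseteq B$ and $x\notin B$. For such a function, accessed through a value oracle, the task is to find a set of at most $k$ elements whose value is close to
\[
\Opt=\max_{S\subseteq V,\ |S|\le k}f(S).
\]
With free access to the data, the greedy algorithm obtains a $1-1/e$ fraction of $\Opt$ \citep{nwf}.

In the streaming setting the elements arrive once, in adversarial order, and few of them can be stored. The best possible ratio then drops to $1/2$ \citep{nf18,fnsz}. \Sieve \citep{bmkk} achieves $1/2-\epsilon$ by growing one candidate set, or \emph{sieve}, for each guess of $\Opt$ in a geometric grid. \citet[Theorem~1]{kazemi} reduced its memory to $O(k/\epsilon)$ elements. Their algorithm, \SievePP, still tests each arriving element against $O(\log(k)/\epsilon)$ sieves.

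The factor $1/\epsilon$ comes from the method itself. A sieve whose guess is off by a factor $1+\epsilon$ can lose $\Theta(\epsilon)\Opt$, so the grid needs $\Omega(1/\epsilon)$ points even if $\Opt$ is known within a factor of two. This leads to the question we address: how many queries per element does a $(1/2-\epsilon)$-approximation require?

The answer is essentially $1/\sqrt\epsilon$. For the upper bound, we replace sieves by probability distributions over sieves. Two such distributions, built for different guesses, can be mixed to serve any guess between them. The error is the \emph{product} of the distance between the guesses and the discrepancy between the sizes of their sets. Large discrepancies can occur in only a few places, and we refine the grid only there. For the lower bound, we build a stream that has $m$ possible continuations. Each needs its own test on the arriving elements, and omitting that test costs $\Omega(\Opt/m^2)$.

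\section{Related Work}
One-pass $1/4$-approximations with $O(k)$ memory are due to \citet{ck} and \citet{bfs}. \citet{kuhnle} obtains $1/4-\epsilon$ with about one query per element. \citet{threesieves} use a single sieve, but give up the worst-case guarantee. \citet{hmm} recently gave a $(1/2-\epsilon)$-approximation under a knapsack constraint with $O_\epsilon(1)$ queries per element and a memory bound that comes from Ramsey's theorem. A query bound independent of $k$ is therefore known. Our subject is the dependence on $\epsilon$.

\citet{nf18} proved that $1/2$ cannot be beaten in small memory when only feasible sets are queried. For fixed $k$, the threshold in that model is $k/(2k-1)$, which \citet{hkmy} match with memory exponential in $k$. \citet{fnsz} extended the $1/2$ barrier to arbitrary queries. These results concern memory. Earlier query lower bounds for the ratio $1/2-\epsilon$ are at most linear in $n$ \citep{kuhnle,li}. Offline they cannot be larger, since $O(n\log(1/\epsilon))$ queries already give $1-1/e-\epsilon$ in expectation \citep{lazier}.

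We use several earlier ideas. The acceptance rule of an individual sieve is that of \citet{bmkk}. Using the best value found so far to discard guesses and to control the sizes of the remaining sieves is the idea of \citet{kazemi}. We also try each arriving element as a final addition to each sieve, an augmentation familiar from knapsack algorithms \citep{yza}. The last stage of our hard instance is a reparametrization of the coverage functions of \citet{fnsz}, and its first two stages perturb a construction of the same kind. Making special elements exactly invisible outside a small region is in the spirit of the symmetry gap technique \citep{vondrak}.

\paragraph{Contributions}
\begin{itemize}
\item We give a deterministic one-pass algorithm with ratio $k/(2k-1)-\epsilon$ that makes $O(2^{\log^*(1/\epsilon)}/\sqrt\epsilon)$ queries per element, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:upper}).
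\item We prove that $\Omega(1/\sqrt\epsilon)$ queries per element are necessary, even with randomization, amortization, infeasible queries and a large buffer (Theorem~\ref{thm:lower}).
\item We deduce that the ratio exactly $1/2$ costs $\widetilde\Theta(\sqrt k)$ queries per element (Section~\ref{sec:implications}).
\end{itemize}

\section{Streaming Submodular Maximization with Few Queries}\label{sec:upper}
A sieve $S$ that aims at a \emph{target} value $T$ accepts an element if its marginal gain is at least
\[
\tau_T(S)=\frac{T-f(S)}{k-|S|}.
\]
The usual analysis rests on two facts: past elements have marginal gain at most $T/k$, and $\tau_T(S)\le T/k$. We observe that it is enough for both to hold in expectation over a distribution of sets. Since $\tau_T(S)$ is affine in $T$, these conditions behave well when distributions are mixed.

\subsection{The \Alg Algorithm}
A \emph{mixture} is a probability distribution on finitely many sets, each of size less than $k$. We store the probabilities explicitly and never sample from them. Let $[\emptyset]$ be the point mass on the empty set.

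Let $\delta=4^{-r}$ be the largest power of $1/4$ that is at most $\epsilon/16$. Put $b_0=1$ and $b_{i+1}=2^{b_i}$. Let $D$ be the least index with $b_D\ge r$, so that $D\le\log^*(1/\epsilon)+O(1)$, and let $L=D+\lceil r/3\rceil$. For $0\le\ell\le L$ define
\[
w_\ell=\begin{cases}\sqrt\delta\; b_{D-\ell}&\text{if }\ell\le D,\\ \sqrt\delta\;8^{D-\ell}&\text{if }\ell\ge D,\end{cases}
\qquad
\theta_\ell=\frac{\delta\,2^{-|\ell-D|}}{w_\ell},
\qquad
\cT_\ell=\{e^{iw_\ell}:i\in\mathbb Z\}.
\]
The widths $w_\ell$ are decreasing powers of two, so the grids $\cT_\ell$ are nested. We have $w_L\le\delta$, and $w_0\le1/2$ because $b_D\le2^{r-1}$.

The \emph{targets} are the points of $\cT_L$, and $\lev(T)$ is the least $\ell$ with $T\in\cT_\ell$. A \emph{level-$\ell$ cell} is an interval between consecutive points of $\cT_\ell$, including its right endpoint only. A target is \emph{live} if it exceeds $\LB$, the best value found so far. Every live target $T$ has a mixture $\mu_T$, and we measure the size of its sets by
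\[
\kappa_T=\E_{S\sim\mu_T}\Big[\frac1{k-|S|}\Big].
\]
After each arrival, \Compress selects a few targets, called \emph{anchors}, and leaves their mixtures unchanged. It redefines all other mixtures in terms of these. Algorithms~\ref{alg:main} and~\ref{alg:compress} give the details, and Table~\ref{tbl} compares the result with earlier ones.

\begin{algorithm}[htb]
\caption{\Alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S_{\rm best}\gets\emptyset$, $\LB\gets f(\emptyset)$, $\cS\gets\{\emptyset\}$, and $\mu_T\gets[\emptyset]$ for all targets $T$
\FOR{each arriving element $x$}
\STATE Query $f(S+x)$ for all $S\in\cS$ \label{line:query}
\STATE Let $S_{\rm best}$ be the best of these sets and the old $S_{\rm best}$, and set $\LB\gets f(S_{\rm best})$ \label{line:lb}
\STATE For each live $T$, replace every $S$ in $\mu_T$ that has $f(\{x\}\mid S)\ge\tau_T(S)$ by $S+x$ \label{line:update}
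\STATE Run \Compress
\ENDFOR
\RETURN $S_{\rm best}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\Compress}\label{alg:compress}
\begin{algorithmic}[1]
\STATE $\cC_0\gets$ the level-$0$ cells that meet $(\LB,3\LB/\delta)$, and $\cA\gets$ their right endpoints
\STATE $\mu_T\gets[\emptyset]$ for every live $T$ outside these cells \label{line:reset}
\FOR{$\ell=0$ to $L-1$}
\STATE $\cC_{\ell+1}\gets\emptyset$
\FOR{each cell in $\cC_\ell$, with right endpoint $c$}
\IF{some $a\in\cA$ has $a<c$ and $\kappa_a\le e^{\theta_\ell}\kappa_c$}
\STATE \emph{Close} the cell: for each target $T$ in its interior set $\mu_T\gets\lambda\mu_a+(1-\lambda)\mu_c$, where $\lambda\in(0,1)$ solves $\lambda(T-a)\kappa_a=(1-\lambda)(c-T)\kappa_c$ \label{line:mix}
\ELSE
\STATE \emph{Split} the cell: add to $\cC_{\ell+1}$ its level-$(\ell+1)$ subcells with live right endpoints
\ENDIF
\ENDFOR
\STATE Add the right endpoints of the cells in $\cC_{\ell+1}$ to the anchor set $\cA$
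\ENDFOR
\STATE $\cS\gets\{\emptyset\}\cup\bigcup_{a\in\cA}\operatorname{supp}(\mu_a)$
\end{algorithmic}
\end{algorithm}

The assignments to all live targets are implicit. We store $S_{\rm best}$, the sets in $\cS$ with their values, the mixtures of the anchors, and the pair $(a,c)$ of each closed cell. These records determine every $\mu_T$. When the next call to \Compress makes $T$ an anchor, we recover its old mixture from the records and apply Line~\ref{line:update} to it. No further query is needed, because that mixture is supported on $\cS$.

\begin{table}[htb]
\centering\small
\caption{One-pass bounds for monotone submodular maximization under a cardinality constraint. Memory counts elements, and $q_\epsilon=2^{\log^*(1/\epsilon)}/\sqrt\epsilon$.}\label{tbl}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Reference}&\textbf{Ratio}&\textbf{Memory}&\textbf{Queries per Element}\\
\midrule
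\citet{ck}&$1/4$&$O(k)$&$O(1)$\\
\citet{bmkk}&$1/2-\epsilon$&$O(k\log(k)/\epsilon)$&$O(\log(k)/\epsilon)$\\
\citet{kazemi}&$1/2-\epsilon$&$O(k/\epsilon)$&$O(\log(k)/\epsilon)$\\
\citet{hmm}&$1/2-\epsilon$&$O_\epsilon(k)$&$O_\epsilon(1)$\\
\midrule
Theorem~\ref{thm:upper}&$k/(2k-1)-\epsilon$&$O(kq_\epsilon)$&$O(q_\epsilon)$\\
Theorem~\ref{thm:lower}&$1/2-\epsilon$&at most $n/k^4$&$\Omega(1/\sqrt\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:upper}
Let $f$ be non-negative, monotone and submodular, let $k\ge1$ and $0<\epsilon<1/2$, and put $q_\epsilon=2^{\log^*(1/\epsilon)}/\sqrt\epsilon$. Then \Alg
(i) holds a $\big(\frac{k}{2k-1}-\epsilon\big)$-approximate solution after every prefix of the stream,
(ii) stores $O(kq_\epsilon)$ elements, and
(iii) makes $O(q_\epsilon)$ queries for each element, in one parallel round and on sets of size at most $k$.
\end{theorem}

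\begin{proof}
Let $V_t$ consist of the first $t$ elements, and let $\Opt_t$ be the optimum over $V_t$. Call a mixture $\mu$ \emph{$(T,U)$-safe at time $t$} if
\begin{align}
\E_{S\sim\mu}f(X\mid S)&\le(|X|/k+\delta)\,U\quad\text{for all $X\subseteq V_t$ with $|X|\le k$},\label{eq:past}\\
\E_{S\sim\mu}\tau_T(S)&\le U/k.\label{eq:future}
\end{align}
Increasing $U$ preserves safety. Let $\beta_\ell=\exp(2\sum_{i<\ell}w_i\theta_i)$, so that $1\le\beta_\ell\le e^{6\delta}$. We prove two statements by induction on $t$. The first is
\begin{equation}\label{eq:ratio}
\Opt_t\le(2-1/k+11\delta)\,\LB .
\end{equation}
The second is the following invariant.
\begin{quote}
For each live $T$, the mixture $\mu_T$ is $(T,\beta_{\lev(T)}T)$-safe. It is supported on at most $2^{\lev(T)}$ sets, each of value at most $\LB$.
\end{quote}
Both hold for $t=0$. Let $x$ be the $t$-th element. From now on, $\LB$ denotes its value after Line~\ref{line:lb}.

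\medskip\noindent\textbf{Approximation guarantee}
Let $O$ be optimal for $V_t$. If $x\notin O$, then \eqref{eq:ratio} follows by induction. If $\LB=0$, all singletons so far have value zero and $\Opt_t=0$. Otherwise let $T$ be the smallest live target, so $T\le e^\delta\LB$. Its mixture at time $t-1$ is supported on $\cS$, so each of its sets satisfies $f(S+x)\le\LB$. Apply \eqref{eq:past} at time $t-1$ with $X=O-x$:
\[
\Opt_t\le\E f(S+x)+\E f(O-x\mid S)\le\LB+(1-1/k+\delta)e^{7\delta}\LB .
\]
Since $(1+\delta)e^{7\delta}\le e^{8\delta}\le1+11\delta$ for $\delta\le1/16$, this proves \eqref{eq:ratio}. It implies (i), and also $\Opt_t\le3\LB$. We now restore the invariant, one operation at a time.

\emph{Updating.} Fix a live $T$ and a set $S$ of $\mu_T$, and let $S'$ be its image under Line~\ref{line:update}. We have $f(S')\le\LB<T$ and $\tau_T(S)>0$. A set of size $k-1$ cannot accept $x$, since its value would reach $T$. Hence $|S'|<k$. If $S$ accepts $x$, then
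\[
T-f(S')\le(k-|S|-1)\,\tau_T(S).
\]
So $\tau_T(S')\le\tau_T(S)$ in either case, and \eqref{eq:future} is preserved. In either case we also have $f(\{x\}\mid S')\le\tau_T(S)$. For $x\notin X$ we have $f(X\mid S')\le f(X\mid S)$. For $x\in X$ we have
\[
f(X\mid S')\le f(X-x\mid S)+\tau_T(S).
\]
Taking expectations gives \eqref{eq:past} at time $t$. The support does not grow, so the invariant holds when \Compress starts.

\emph{Resetting.} A target reset in Line~\ref{line:reset} of \Compress satisfies $T\ge3\LB/\delta$. Thus $f(X\mid\emptyset)\le\Opt_t\le\delta T$ and $\tau_T(\emptyset)\le T/k$. Hence $[\emptyset]$ is $(T,T)$-safe.

\emph{Mixing.} Let $T$ lie in the interior of a closed level-$\ell$ cell. The anchors $a$ and $c$ belong to $\cT_\ell$, so $a<T<c$. Also $\lev(T)\ge\ell+1$. The new support has at most $2^{\ell+1}$ sets, all of value at most $\LB$. Put $U=\beta_\ell(\lambda a+(1-\lambda)c)$. Condition \eqref{eq:past} holds by linearity. For \eqref{eq:future},
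\[
\E_{\mu_T}\tau_T(S)=\lambda\big(\E_{\mu_a}\tau_a(S)+(T-a)\kappa_a\big)+(1-\lambda)\big(\E_{\mu_c}\tau_c(S)-(c-T)\kappa_c\big)\le U/k,
\]
because the choice of $\lambda$ cancels the two terms that involve $\kappa$. The same choice gives
\[
\lambda a+(1-\lambda)c-T=(1-\lambda)(c-T)\Big(1-\frac{\kappa_c}{\kappa_a}\Big)\le2w_\ell\theta_\ell T,
\]
where we used $c-T\le(e^{w_\ell}-1)T\le2w_\ell T$ and $\kappa_c/\kappa_a\ge e^{-\theta_\ell}$. Therefore $U\le\beta_{\ell+1}T\le\beta_{\lev(T)}T$. This completes the induction.

\medskip\noindent\textbf{Query complexity}
The only queries for $x$ are the $|\cS|$ parallel queries of Line~\ref{line:query}. Each is on at most $k$ elements. To bound $|\cS|$, we count the cells split in one call to \Compress. By the invariant, every anchor $c$ satisfies $(c-\LB)\kappa_c\le e^{6\delta}c/k$. Hence
\begin{equation}\label{eq:kappa}
1\le k\kappa_c\le e^{6\delta}\frac{c}{c-\LB}.
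\end{equation}
Let $c_1<\dots<c_{n_\ell}$ be the right endpoints of the cells split at level $\ell$. All of them are anchors when these cells are tested, so $\kappa_{c_i}>e^{\theta_\ell}\kappa_{c_{i+1}}$. Put $y=w_\ell/\theta_\ell$. At most $1+\ln(1+y)/w_\ell$ of the $c_i$ lie below $(1+y)\LB$. For the others, \eqref{eq:kappa} confines $k\kappa_{c_i}$ to $[1,e^{6\delta}(1+1/y)]$. Consequently
\begin{equation}\label{eq:split}
n_\ell\le2+\frac{6\delta}{\theta_\ell}+\frac{\ln(1+y)+y\ln(1+1/y)}{w_\ell}.
\end{equation}
These cells create at most $n_\ell w_\ell/w_{\ell+1}$ anchors, each with at most $2^{\ell+1}$ sets. There are three contributions to $|\cS|$.
\begin{itemize}
\item Level $0$ has at most $2+\ln(3/\delta)/w_0=O(1/\sqrt\delta)$ anchors, because $b_D\ge r$. Each has one set.
\item Let $\ell=D-i$ with $i\ge1$. Since $b_i\ge2^i$, we have $y=2^ib_i^2\le b_i^3$, and so $\ln(1+y)=O(b_{i-1})$. Also $\delta/\theta_\ell=2^iw_\ell\le b_{i-1}$. Thus \eqref{eq:split} gives $n_\ell=O(b_{i-1}/w_\ell)$, and the number of new anchors is $O(b_{i-1}/w_{\ell+1})=O(1/\sqrt\delta)$. These levels contribute $O(2^D/\sqrt\delta)$ sets in total.
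\item Let $\ell=D+i$ with $0\le i<\lceil r/3\rceil$. Now $y=32^{-i}$ and $\delta/\theta_\ell\le1$, so $n_\ell=O(1+(i+1)4^{-i}/\sqrt\delta)$. Multiplying by $8\cdot2^{D+i+1}$ and summing gives $O(2^D(2^{r/3}+1/\sqrt\delta))=O(2^D/\sqrt\delta)$ sets.
\end{itemize}
Thus $|\cS|=O(2^D/\sqrt\delta)=O(q_\epsilon)$, which proves (iii).

\medskip\noindent\textbf{Memory complexity}
While processing an element we hold $S_{\rm best}$ and the old and new families $\cS$. These contain $O(kq_\epsilon)$ elements. The count above was made anchor by anchor, so the probabilities and cell records take $O(q_\epsilon)$ further numbers.
\end{proof}

\section{A Lower Bound on the Query Complexity}\label{sec:lower}
We use the model in which memory counts stored elements. The algorithm knows $n$, $k$ and $\epsilon$. It may query any subset of the elements it currently holds, and it must output at most $k$ of them. A discarded element cannot be recovered. Randomness, computation and all other storage are unlimited. Notation in this section and the appendices is independent of Section~\ref{sec:upper}.

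\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds whenever $k\ge2$, $(\ln k)/k\le\epsilon\le c$ and $n\ge k^4$. Suppose a randomized one-pass algorithm holds at most $n/k^4$ elements and has expected ratio at least $1/2-\epsilon$ on all non-negative monotone submodular instances with $n$ elements. Then on some such instance it makes at least $cn/\sqrt\epsilon$ queries in expectation.
\end{theorem}

\subsection{The Hard Instances}
The stream has four stages. A scenario $j\in[m]$ is revealed only in the last one. In scenario $j$, a good solution must take a specific amount from the first stage, and must then use color $j$ in the second. The third stage contains rare tagged elements. Those with tag $j$ are slightly more useful than the rest, but only a query with much weight on color $j$ can recognize them. The fourth stage ensures that a solution without them falls short of $\Opt/2$.

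\paragraph{Parameters}
Choose a small constant $\eta>0$ and set $\alpha=\eta/16$. Then choose positive constants $\beta,\zeta,c_1,c$ in this order, each sufficiently small given the earlier ones. Set
\[
m=\lfloor c_1/\sqrt\epsilon\rfloor,\qquad p=\lfloor\beta k\rfloor,\qquad N=\lfloor\zeta p/m^2\rfloor .
\]
Constants hidden by $O(\cdot)$ do not depend on these choices. For small $c$, the hypotheses make $k$, $p$ and $m$ as large as we wish. Moreover,
\begin{equation}\label{eq:N}
N\ge\frac{\zeta\beta}{4c_1^2}\,\epsilon k\ge\frac{\zeta\beta}{4c_1^2}\ln k .
\end{equation}
For $1\le t\le2p$, let $\omega_t=p$ if $t\in\{p,2p\}$, and $\omega_t=3$ otherwise. Define
\begin{gather*}
\nu_t=\sum_{s\ge t}\omega_s,\qquad\rho_t=1/\nu_t,\qquad\sigma_t=\sum_{s\le t}\rho_s,\\
A_t=\nu_te^{\sigma_{t-1}},\qquad a_t=A_t-A_{t+1},\qquad b_t=A_t(1-e^{-\rho_t}),
\end{gather*}
with $\sigma_0=0$ and $A_{2p+1}=0$. For $i\in[m]$ put $t_i=i\lfloor p/m\rfloor$ and $\xi_i=\sigma_p-\sigma_{t_i}$.

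Fix smooth monotone functions $\chi,\psi:\mathbb R\to[0,1]$. The function $\chi$ is $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. The function $\psi$ is $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Vectors have coordinates $0,\dots,m$. We write $\one_i$ for the $i$-th unit vector, $|v|$ for the sum of the coordinates of $v$, and $[\,\cdot\,]$ for the indicator of a statement.

\paragraph{The common prefix}
The first two stages consist of phases $1,\dots,2p$. A phase $t\le p$ is one block of elements of color $0$. A phase $t>p$ has $m$ blocks, of colors $1,\dots,m$. All these blocks have length $n_0=\lfloor n/(2km)\rfloor$. An element of phase $t$ and color $i$ carries the vector $\rho_t\one_i$. For a set $S$, let $z^t$ be the sum of the vectors of its elements from phases $1,\dots,t$. Put $Z_t=|z^t|$ and $z=z^{2p}$.

The third stage has $N$ blocks of length $n_1=\lfloor n/(2N)\rfloor$. Block $\ell$ contains distinct \emph{tagged} elements $g_{\ell,1},\dots,g_{\ell,m}$ at uniformly random positions, independently for each block. The element $g_{\ell,i}$ carries $\alpha\one_i$, and an untagged element carries $\alpha\one_0$. Let $h^\ell$ be the sum of the vectors of the elements of $S$ in block $\ell$. With $B=e^{\sigma_{2p}}/\alpha$, define
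\begin{align*}
\pi_1(z)&=\chi(|z|)\sum_{i=1}^mz_i(z_0-\xi_i)^2,\qquad
\pi_2(z)=\chi(|z|)\sum_{i=1}^m\psi(z_i),\qquad \pi=\eta p\,\pi_1+\eta N\pi_2,\\
G(z,h)&=Be^{-|z|-|h|}+\eta\,\chi(|z|+|h|)\sum_{i=1}^m(1-h_i/\alpha)\,\psi(z_i),\\
H(z)&=(a_{2p}-NB)e^{-|z|}+\eta p\,\pi_1(z),\\
\Phi(S)&=\sum_{t<2p}a_te^{-Z_t}+H(z)+\sum_{\ell=1}^NG(z,h^\ell).
\end{align*}
The \emph{reference instance} has objective $\Phi(\emptyset)-\Phi(S)$. Here and below, we pad the stream to length $n$ with elements that have no effect.

\paragraph{Scenario $j$}
Put $\tau=e^{\sigma_{t_j}}$ and $I=\{t:t_j<t<2p\}$. Let $i(t)=0$ for $t\le p$ and $i(t)=j$ for $t>p$. For each $t\in I$, declare one element $o_t$ of phase $t$ and color $i(t)$ to be \emph{hidden}. It no longer carries a vector. Elements that are not hidden are \emph{ordinary}. Write $h^{\ell+}$ and $h^{\ell-}$ for $h^\ell$ with its $j$-th coordinate set to $\alpha$ and to $0$, respectively. Define
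\begin{align*}
C_t(z)&=b_te^{-|z|}+\pi(z)-\pi(z+\rho_t\one_{i(t)}),\\
Q(S)&=\sum_{t\in I}[o_t\notin S]\,C_t(z^t)+\sum_{\ell=1}^N[g_{\ell,j}\notin S]\,\big(G(z,h^{\ell-})-G(z,h^{\ell+})\big),\\
R(S)&=\sum_{t<2p}a_te^{-Z_t}-\sum_{t\in I}C_t(z^t)+H(z)+\sum_{\ell=1}^NG(z,h^{\ell+}).
\end{align*}
If $S$ has no hidden element, then $Q(S)+R(S)=\Phi(S)$.

The fourth stage has $K=k-|I|-N$ blocks of length $n_0$, numbered $K,K-1,\dots,1$ in order of arrival. There are $p+pm+K\le km$ blocks of this length in all, so the four stages fit in the stream. Block $i$ has one hidden element $o'_i$. If $S$ contains $s_i$ ordinary elements of block $i$, put
\[
P_i=\prod_{l=i}^K\Big(\frac{l-1}{l}\Big)^{s_l/2},\qquad
q(S)=\sum_{i=1}^K\frac{\sqrt i-\sqrt{i-1}}{\sqrt K}\,[o'_i\notin S]\,P_i,
\]
with $0^0=1$. Let $S^*$ consist of one ordinary element of color $i(t)$ from each phase $t>t_j$, and let $\Lambda=2\tau K-R(S^*)$. The objective of scenario $j$ is
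\[
f(S)=u(\emptyset)-u(S),\qquad\text{where}\quad u(S)=Q(S)+(R(S)+\Lambda)\,q(S).
\]
Let $O^*$ consist of all hidden elements together with $g_{1,j},\dots,g_{N,j}$. It has exactly $k$ elements.

\subsection{Analysis}
We need two properties of the construction. They are proved in Appendices~\ref{app:valid} and~\ref{app:gap}.

\begin{lemma}\label{lem:valid}
The reference objective and all scenario objectives are non-negative, monotone and submodular. In each scenario, $\Opt=u(\emptyset)\le5k$ and $f(\{g_{\ell,j}\})\le4$. If $S$ contains a hidden element and nothing from a later block, then replacing that element by a new ordinary element of its block does not change $f(S)$.
\end{lemma}

\begin{lemma}\label{lem:gap}
In each scenario, every set $S$ with $|S|\le k$ and $S\cap O^*=\emptyset$ has $f(S)\le\Opt/2-\eta N/8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=n/k^4$ and $\theta=\eta/400$. Suppose that the algorithm makes at most $\alpha\theta^2nm/576$ queries in expectation on every instance. We show that its ratio is below $1/2-\epsilon$. This suffices, since $m\ge c_1/(2\sqrt\epsilon)$.

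\medskip\noindent\textbf{Few tagged elements are kept}
Run the algorithm on the reference instance. Say that a query $S$ made during block $\ell$ of the third stage \emph{tests} the pair $(x,i)$, where $i\in[m]$, if $x\in S$ lies in that block, $z_i>1/16$, and $|z|+|h^\ell|<3$. These conditions do not depend on the tags. A query tests at most $48\cdot3/\alpha$ pairs. By the formula for $G$, a query that does not test $(g_{\ell,i},i)$ receives the same answer as it would if $g_{\ell,i}$ were untagged.

Fix $\ell$ and $i$, the random bits of the algorithm, and the positions of all tags other than $g_{\ell,i}$. This last position is uniform among $n'=n_1-m+1\ge n/(4N)$ possibilities. Consider the run in which this tag is absent. It determines a list of the elements tested with $i$ during block $\ell$, in order, and a set of at most $M$ elements held at the end of that block. The actual run agrees with it until $(g_{\ell,i},i)$ is tested. So $g_{\ell,i}$ survives its block only in one of three cases:
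\begin{itemize}
\item It is among the first $\theta n'$ entries of the list. This has probability at most $\theta$.
\item It belongs to the held set. This has probability at most $M/n'\le\theta$.
\item The actual run makes at least $\theta n'$ tests with $i$ during block $\ell$.
\end{itemize}
Apply Markov's inequality to the third case and sum over $\ell$ and $i$. The expected number of tagged elements that survive their blocks is at most
\[
2\theta Nm+\frac{144}{\alpha\theta n'}\cdot\frac{\alpha\theta^2nm}{576}\le3\theta Nm .
\]
Now choose $j\in[m]$ uniformly and independently. In expectation, at most $3\theta N$ of the elements $g_{\ell,j}$ survive in the reference run.

\medskip\noindent\textbf{Hidden elements are lost}
In scenario $j$, place each hidden element uniformly and independently in its block. Define the \emph{blind run} by replacing all hidden elements with ordinary ones. The blind run is independent of the hidden positions. During the first three stages it coincides with the reference run, because there $q=1$ and $Q+R=\Phi$.

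By Lemma~\ref{lem:valid} and induction over the blocks, the real run coincides with the blind run unless the latter holds a hidden position at the end of that position's block. This bad event has probability at most $kM/n_0\le4/k$.

\medskip\noindent\textbf{Approximation ratio}
Outside the bad event, the output $S$ has no hidden element. Removing an element $g_{\ell,j}$ from it loses at most $4$. Lemmas~\ref{lem:valid} and~\ref{lem:gap} therefore give
\[
\E\big[f(S)-\Opt/2\big]\le-\frac{\eta N}{8}+4\cdot3\theta N+\frac4k\cdot5k\le-\frac{\eta N}{16}<-5\epsilon k .
\]
The last two inequalities follow from \eqref{eq:N} when $c_1$ is small. Since $\Opt\le5k$, some instance has $\E f(S)<(1/2-\epsilon)\Opt$.
\end{proof}

\section{Implications}\label{sec:implications}
\paragraph{Ratio Exactly One Half}
We have $k/(2k-1)\ge1/2+1/(4k)$. Theorem~\ref{thm:upper} with $\epsilon=1/(4k)$ thus gives a $1/2$-approximation with $O(2^{\log^*k}\sqrt k)$ queries per element and $O(2^{\log^*k}k^{3/2})$ stored elements. For large $k$, Theorem~\ref{thm:lower} with $\epsilon=(\ln k)/k$ shows that $\Omega(\sqrt{k/\log k})$ queries per element are necessary.

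\paragraph{Buffered Streams}
\citet{kazemi} also study a hybrid model in which a buffer of arriving elements is processed in parallel, in order to save adaptive rounds. Theorem~\ref{thm:lower} applies to this model as long as the buffer and the sieves together hold at most $n/k^4$ elements. Such a buffer cannot reduce the total number of queries to $o(n/\sqrt\epsilon)$.

\section{Conclusion}
We showed that approaching the ratio $1/2$ within $\epsilon$ in one pass takes $\epsilon^{-1/2-o(1)}$ queries per element, provided that $\epsilon\ge(\ln k)/k$. The upper bound is deterministic and uses feasible queries, while the lower bound allows randomization and arbitrary queries on stored elements. The two bounds differ by the factor $2^{\log^*(1/\epsilon)}$. It arises from the coarse grid levels that handle the unknown scale of $\Opt$, and we do not know whether it is necessary.

\appendix
\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}
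We first record some estimates. We have $4p\le\nu_t\le8p$ for $t\le p$, and $p\le\nu_t\le4p$ for $t>p$. Hence
\begin{equation}\label{eq:sigma}
\sigma_p\le\tfrac14,\qquad\tfrac14\le\sigma_{2p}-\sigma_p\le1,\qquad1\le\tau\le2,\qquad|\xi_i-\xi_j|\ge\tfrac1{16m}\quad(i\ne j).
\end{equation}
The number $\vartheta_t=\nu_t(1-e^{-\rho_t})$ lies in $[1-\frac1{2p},1]$. The definitions give $a_t=e^{\sigma_t}(\omega_t-\vartheta_t)$ and $b_t=e^{\sigma_{t-1}}\vartheta_t$. Therefore
\begin{equation}\label{eq:ab}
\omega_t-1\le a_t\le e^{\sigma_t}\omega_t,\qquad b_t\ge\tfrac12,\qquad a_t-b_t\ge1,\qquad a_t+b_t=e^{\sigma_t}\omega_t+O(1/p).
\end{equation}

\noindent\textbf{Submodularity}
Call a set function \emph{residual} if it is non-negative, non-increasing and supermodular. If $u$ is residual, then $u(\emptyset)-u$ is non-negative, monotone and submodular. The functions $[x\notin S]$ are residual, and so are the functions $\gamma^{|S\cap X|}$ with $0\le\gamma\le1$. Sums of residual functions are residual. So are products, because in
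\[
u(S)v(S)-u(S+x)v(S+x)=\big(u(S)-u(S+x)\big)v(S)+u(S+x)\big(v(S)-v(S+x)\big)
\]
every factor on the right is non-negative and non-increasing in $S$.

Call a smooth function $F$ on a box in the non-negative orthant \emph{$r$-alternating} if, for $0\le s\le r$, each partial derivative of order $s$ becomes non-negative when multiplied by $(-1)^s$. We use three facts. The first two follow by integrating derivatives, and the third by comparing with the derivatives of $Ae^{-|v|}$.
\begin{enumerate}
\item[(a)] A $2$-alternating function of the sum of non-negative vectors carried by the elements of $S$ is residual.
\item[(b)] If $F$ is $3$-alternating and $\rho\ge0$, then $F(v)-F(v+\rho\one_i)$ is $2$-alternating where it is defined.
\item[(c)] Suppose that $F$ vanishes for $|v|\ge3$, and that its partial derivatives of orders $0,\dots,r$ are at most $e^{-3}A$ in absolute value. Then $Ae^{-|v|}+F(v)$ is $r$-alternating.
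\end{enumerate}

If $|z|\le3$, at most $48$ of the terms $\psi(z_i)$ are nonzero. So all partial derivatives of $\pi_1$ and $\pi_2$ up to order three are $O(1)$, independently of $m$. Similarly, those of the second summand of $G$ are $O(\eta/\alpha)$ on the box where $h_1,\dots,h_m\le\alpha$. We have $B\ge1/\alpha$, and $a_{2p}-NB\ge p/2$ for small $\zeta$. By (c), both $G$ and $H$ are $3$-alternating when $\eta$ is small.

The function $\pi(z)-\pi(z+\rho_t\one_{i(t)})$ vanishes for $|z|\ge3$. Its derivatives up to order two are $O(\rho_t\eta p)=O(\eta)$. By \eqref{eq:ab} and (c), both $C_t(z)$ and $a_te^{-|z|}-C_t(z)$ are $2$-alternating. Facts (a) and (b) now show that $\Phi$, $Q$ and $R$ are residual. The function $q$ is a non-negative combination of products of residual functions.

For $\beta\le1/16$ we have $K\ge k/2\ge8p$. Also $0\le R\le\Phi(\emptyset)=A_1\le8p$, so $\Lambda\ge0$. Thus $u$ is residual. This argument applies to any number of ordinary untagged elements in each block. It therefore also covers the modified streams used in the proof of Theorem~\ref{thm:lower}.

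\medskip\noindent\textbf{Values}
Since $Q(O^*)=q(O^*)=0$, we have $\Opt=u(\emptyset)=\Phi(\emptyset)+\Lambda\le8p+4k\le5k$. Moreover, $f(\{g_{\ell,j}\})=B(1-e^{-\alpha})\le e^{5/4}<4$.

\medskip\noindent\textbf{Hidden elements}
Suppose that $S$ contains neither $o_t$ nor anything from after phase $t$. Then $q=1$, $z^s=z^t$ for $s\ge t$, and every $h^\ell$ is zero. The part of $Q+R$ that depends on the ordinary elements of phase $t$ is $A_te^{-|z^t|}+\pi(z^t)$. Adding an ordinary element of phase $t$ and color $i(t)$ lowers it by $C_t(z^t)$. Adding $o_t$ lowers $Q+R$ by the same amount.

Now suppose that $S$ contains neither $o'_i$ nor anything from a later block. The terms $1,\dots,i$ of $q$ sum to $P_i\sqrt{i/K}$. Adding either $o'_i$ or an ordinary element of its block changes this sum to $P_i\sqrt{(i-1)/K}$, and changes nothing else.\qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
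Fix $S$ with $|S|\le k$ and $S\cap O^*=\emptyset$. Let $\Delta=R(S)-R(S^*)$, so that $|\Delta|\le8p\le\tau K$. We use the function $\varphi(y)=e^{-y}+y-1$, which satisfies $\varphi(y)\ge\frac13\min\{1,y^2\}$ for all real $y$.

\medskip\noindent\textbf{The fourth stage}
Put $\bar R=R(S)+\Lambda=2\tau K+\Delta$. For $i\ge2$ let $X_i=-\ln P_i$. Then $X_i\le\sum_{l\ge i}s_l/(2(l-1))$, and hence $2\sum_{i\ge2}X_i\le\sum_is_i$. We use $\sqrt i-\sqrt{i-1}\ge1/(2\sqrt i)$ and then minimize over each $X_i\in\mathbb R$ separately:
\begin{align*}
2\bar R\,q(S)+\tau\sum_is_i
&\ge\sum_{i=2}^K\Big(\frac{\bar R\,e^{-X_i}}{\sqrt{iK}}+2\tau X_i\Big)
\ge\sum_{i=2}^K2\tau\Big(1+\ln\frac{\bar R}{2\tau\sqrt{iK}}\Big)\\
&=2\tau(K-1)\Big(1+\ln\Big(1+\frac{\Delta}{2\tau K}\Big)\Big)+\tau\sum_{i=2}^K\ln\frac Ki\\
&\ge3\tau K+\Delta-\Delta^2/K-O(\log k).
\end{align*}
The last step uses Stirling's formula and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$.

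Let $s$ be the number of elements of $S$ in the first three stages. We have $\Opt-2f(S)=2u(S)-u(\emptyset)$ and $s+\sum_is_i\le k=K+|I|+N$. Substituting the bound above gives
\begin{equation}\label{eq:reduce}
\Opt-2f(S)\ge\Gamma-\Delta^2/K-O(\log k),
\end{equation}
where $\Gamma=Q(S)+\Phi(S)-\Phi(\emptyset)+\tau(s-|I|-N)$.

We split $\Gamma$ into parts. Note that $s=\sum_t\omega_tZ_t+\sum_\ell|h^\ell|/\alpha$, that $\pi$ vanishes on multiples of $\one_0$, and that
\[
\Phi(S)=\sum_{t\le2p}a_te^{-Z_t}+\pi(z)+\sum_\ell\big(G(z,h^\ell)-G(z,0)\big).
\]
Therefore $\Gamma=\Gamma_0+\eta p\,\cJ(\pi_1)+W$, where
\begin{align*}
\Gamma_0&=\sum_{t\le2p}\big(a_t(e^{-Z_t}-1)+\tau\omega_tZ_t\big)+\sum_{t\in I}\big(b_te^{-Z_t}-\tau\big),\\
\cJ(F)&=F(z)+\sum_{p<t<2p}\big(F(z^t)-F(z^t+\rho_t\one_j)\big),\\
W&=\eta N\cJ(\pi_2)+\sum_{\ell=1}^NW_\ell,\\
W_\ell&=2G(z,h^\ell)-G(z,h^{\ell+})-G(z,0)+\tau|h^\ell|/\alpha-\tau .
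\end{align*}

\noindent\textbf{The cost of deviating from $S^*$}
For the set $S^*$, the value of $Z_t$ is $Z^*_t=\max\{0,\sigma_t-\sigma_{t_j}\}$. Define
\[
d_t=\min\{1,|Z_t-Z^*_t|\},\qquad\cD=\sum_t\omega_td_t^2,\qquad\cE=\cD+\eta p\,\pi_1(z).
\]
We first evaluate $\Gamma_0$ at $Z^*$. Summation by parts gives
\[
\sum_ta_t(1-e^{-Z^*_t})=\sum_{t>t_j}b_te^{-Z^*_{t-1}}.
\]
For $t>t_j$, both $b_te^{-Z^*_{t-1}}$ and $b_te^{-Z^*_t}$ equal $\tau+O(1/p)$. Also $\sum_t\omega_tZ^*_t=|S^*|=2p-t_j$. So $\Gamma_0$ is $O(1)$ in absolute value at $Z^*$.

Next, $\Gamma_0$ is a sum of functions of the individual variables $Z_t$. Changing $Z^*_t$ to $Z_t$ increases the corresponding function by at least $\tau\omega_t\varphi(Z_t-Z^*_t)$, up to the following errors.
\begin{itemize}
\item For $t\le t_j$ there is no error, because $Z^*_t=0$ and $a_t\le\tau\omega_t$.
\item For $t\in I$ the error is $O(1/p)$, because \eqref{eq:ab} gives $a_t+b_t=\tau\omega_te^{Z^*_t}+O(1/p)$.
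\item For $t=2p$ the error is $O(1)$, by the same identity and $b_{2p}=O(1)$.
\end{itemize}
It follows that $\Gamma_0\ge\cD/3-O(1)$.

For $p<t<2p$, consider a point $v$ on the segment from $z^t$ to $z^t+\rho_t\one_j$. We have $v_0=Z_p$ and $\xi_j=Z^*_p$, so
\begin{equation}\label{eq:deriv}
\partial_j\pi_1(v)=\chi'(|v|)\sum_{i=1}^mv_i(v_0-\xi_i)^2+\chi(|v|)(Z_p-Z^*_p)^2 .
\end{equation}
The second term lies in $[0,9d_p^2]$. The first term is non-positive. Its absolute value is $O(d_{2p}^2)$, since it is bounded and vanishes unless $|v|>2$, in which case $d_{2p}\ge1/2$. Now $\sum_{t>p}\rho_t\le1$ and $p(d_p^2+d_{2p}^2)\le\cD$. Hence $\eta p\,\cJ(\pi_1)\ge\eta p\,\pi_1(z)-9\eta\cD$. For small $\eta$ we obtain
\begin{equation}\label{eq:well}
\Gamma_0+\eta p\,\cJ(\pi_1)\ge\cE/4-O(1).
\end{equation}

To bound $\Delta$, expand $R$. Since $0\le G\le B=O(1/\alpha)$,
\[
R(S)=\sum_{t\le2p}a_te^{-Z_t}-\sum_{t\in I}b_te^{-Z_t}+\eta p\big(2\pi_1(z)-\cJ(\pi_1)\big)+O(N/\alpha).
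\]
The two sums differ from their values at $S^*$ by $O(\sum_t\omega_td_t)$, which is $O(\sqrt{p\cD})$ by the Cauchy--Schwarz inequality. The term involving $\pi_1$ is zero at $S^*$, and it is $O(\cE)$ at $S$ by \eqref{eq:deriv}. As $\cE=O(p)$, we get $|\Delta|=O(\sqrt{p\cE}+N/\alpha)$. Thus $\Delta^2/K=O(\beta\cE+\zeta N/\alpha^2)$. For small $\beta$, \eqref{eq:reduce} and \eqref{eq:well} yield
\begin{equation}\label{eq:final}
\Opt-2f(S)\ge\cE/8+W-O(\zeta N/\alpha^2)-O(\log k).
\end{equation}

\noindent\textbf{The cost of missing the tagged elements}
In the rest of the proof, $o(1)$ denotes a quantity that tends to zero as $\zeta\to0$ with $\eta$ and $\beta$ fixed, uniformly in all other parameters. For example, $1/p=o(1)$ because $N\ge1$. We claim that
\begin{equation}\label{eq:claim}
\cE/8+W\ge(3\eta/4-o(1))N .
\end{equation}
We always have $W\ge-c_2N/\alpha$ for an absolute constant $c_2$. So \eqref{eq:claim} holds if $\cE\ge8(c_2+1)N/\alpha$. Assume otherwise. Then $\cE/p=o(1)/m^2$.

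In particular, $d_p$ and $d_{2p}$ are $o(1)/m$. By \eqref{eq:sigma}, we have $|z|\le3/2$ and $|z_0-\xi_i|\ge1/(32m)$ for all $i\ne j$. Since $\pi_1(z)=o(1)/m^2$, it follows that
\[
\sum_{i\ne0,j}z_i=o(1),\qquad z_j=Z_{2p}-Z_p-o(1)\ge\tfrac14-o(1).
\]
Thus $\psi(z_j)=1$, and $\psi(z^t_i)=0$ for all $t$ and all $i\ne0,j$. The cutoff $\chi$ equals $1$ at every point that occurs in $\cJ$. Hence
\[
\cJ(\pi_2)=1-\sum_{p<t<2p}\big(\psi(z^t_j+\rho_t)-\psi(z^t_j)\big).
\]
Let $y_t=\sigma_{t-1}-\sigma_p$. Since $Z_t,Z^*_t\in[0,2]$, we have $|z^t_j-y_t|\le2d_t+o(1)$. As $\psi''$ is bounded, replacing each $z^t_j$ by $y_t$ changes the sum by
\[
O\Big(\sum_{t>p}\rho_td_t\Big)+o(1)=O\big(\sqrt{\cD/p}\big)+o(1)=o(1).
\]
The new sum telescopes, because $y_t+\rho_t=y_{t+1}$, and so it is at most $1$. Therefore $\cJ(\pi_2)\ge-o(1)$.

Finally, fix $\ell$ and write $h=|h^\ell|$. We have $Be^{-|z|}=\tau/\alpha+o(1)$. Also $h^\ell_j=0$, since $g_{\ell,j}\notin S$. The definition of $G$ gives
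\begin{align*}
W_\ell&=\frac\tau\alpha\big((2-e^{-\alpha})e^{-h}-1+h-\alpha\big)+2\eta\chi(|z|+h)-\eta+o(1)\\
&\ge\frac{\varphi(h-\alpha)}{\alpha}+2\eta\chi(|z|+h)-\eta-4\alpha-o(1),
\end{align*}
where we used $2-e^{-\alpha}\ge e^\alpha-2\alpha^2$ and $1\le\tau\le2$. If $h\le1/2$, then $\chi(|z|+h)=1$. If $h>1/2$, then $\varphi(h-\alpha)/\alpha\ge1/(48\alpha)\ge2\eta$. In both cases $W_\ell\ge\eta-4\alpha-o(1)=3\eta/4-o(1)$. This proves \eqref{eq:claim}.

For small $\zeta$, \eqref{eq:final} and \eqref{eq:claim} give $\Opt-2f(S)\ge\eta N/2-O(\log k)$. By \eqref{eq:N}, the right-hand side is at least $\eta N/4$ when $c_1$ is small.\qed

\end{document}
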